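# THE OPTIMAL SAMPLE SIZE FOR SEQUENTIAL ESTIMATION OF A DENSITY AT ITS MODE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $\theta$ be the maximum of a density $f$ over a given compact subset of $\mathbb R^p$. A sequential procedure must report an interval of width $2d$ which covers $\theta$ with probability at least $1-\alpha$ throughout a known Hölder ball, of any order. For every $f$ with $\theta>0$ and Hölder seminorm strictly below the bound, we find the least expected sample size at $f$, with its exact constant, as $d$ and $\alpha$ tend to zero at arbitrary relative rates. The answer is an entropy functional of the set where $f$ is nearly maximal. For fixed $\alpha\le 1/4$ it is correct up to a factor $1-2\alpha$, provided this entropy diverges. At each such density, one stopping rule, which does not know $f$, is optimal up to a constant for all small $d$. When $\alpha\to0$ it attains the exact constant for $d$ outside a set of logarithmic density zero. If the compact set has interior and $\alpha\to0$ more slowly than every power of $d$, no rule can dispense with exceptional widths.

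## 1. Introduction

Carroll (1975) asked how long one should sample in order to estimate $f(x_0)$ to within $\pm d$ when $x_0$ may itself be unknown, the mode being a leading example. Following Chow and Robbins (1965), he constructed stopping rules with $N(d)/n(d)\to1$ and $EN(d)/n(d)\to1$ for explicit constants $n(d)$. In the problem of Chow and Robbins, $n(d)$ is the sample size one would use if the nuisance parameter were known. In the density problem it depends on a kernel and bandwidths chosen in advance, and coverage is only asymptotic. One is left asking how many observations are really necessary, and whether some rule stops at that time. We answer these questions for the height of the mode.

Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^p$. Fix $\beta,L>0$, let $k$ be the largest integer less than $\beta$, and put
$$[g]=\sup_{x\ne y}\frac{|D^kg(x)-D^kg(y)|}{|x-y|^{\beta-k}},\qquad H=\{g:[g]\le L\}.$$
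Let $F$ be the set of densities in $H$. For a fixed nonempty compact set $A$, put $\theta(g)=\max_A g$ and $\theta=\theta(f)$. If $A$ contains a global mode, $\theta$ is its height. If $A=\{x_0\}$, it is the density at a known point. A possibly randomized stopping rule $N$ with estimate $T$ is *honest* if
$$P_g\{N<\infty,\ |T-\theta(g)|\le d\}\ge1-\alpha\qquad\text{for all }g\in F. \tag{1.1}$$
We study $N^*=N^*(f,d,\alpha)$, the infimum of $E_fN$ over all honest procedures. This infimum includes procedures designed with the particular $f$ in mind.

We give a formula $n^*$ such that $N^*/n^*\to1$ as $d,\alpha\to0$, whenever $[f]<L$ and $\theta>0$. The maximum may be attained at a cusp, on a plateau or on a fractal. As an example, let $p=\beta=1$, and let $f$ be smooth with a unique maximizer, interior to $A$, at which $f''<0$. Then
$$N^*\sim\frac{3L\theta}{8d^3}\Big(\sqrt{\log(1/\alpha)}+\sqrt{\tfrac12\log(1/d)}\Big)^2. \tag{1.2}$$

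For linear functionals, honest intervals are governed by a two-point modulus (Donoho (1994), Armstrong and Kolesár (2018)) and cannot adapt to unknown smoothness (Low (1997)). Efromovich (1995) obtained sharp minimax stopping times for integrated squared error. For the maximum of a signal, Lepski (1993) found the exact minimax constant, which describes the worst case. Cai, Chen and Zhu (2023) obtained optimality at each function, up to constants, for univariate convex regression. Chernozhukov, Lee and Rosen (2013) used an estimate of the near-optimal set to sharpen confidence limits for a supremum.

The closest bounds for functions of general shape come from optimization. Wang, Balakrishnan and Singh (2018) give local minimax rates in terms of near-optimal sets, up to logarithms. Bachoc, Cesari and Gerchinovitz (2021) and Zhao (2026) give instance-dependent bounds for certified Lipschitz optimization with chosen query points. When $\alpha\to0$ with the problem held fixed, exact constants come from a single hardest alternative (Chernoff (1959), Degenne and Koolen (2019)). The second term of (1.2) cannot be obtained that way. To our knowledge, the exact constant at each density and the question of its attainability have not been treated.

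Section 2 defines $n^*$, and Section 3 shows that no honest rule does better. Section 4 constructs a rule which is optimal up to a constant. Section 5 shows that this rule attains $n^*$ at almost all widths. Section 6 evaluates $n^*$ in examples and shows that exceptional widths cannot in general be avoided.

## 2. The Optimal Sample Size

Throughout, $0<d\le1$, $0<\alpha\le1/4$, and
$$\ell=\log(1/\alpha),\qquad \kappa=1+p/(2\beta),\qquad h=d^{1/\beta}.$$
Fix $L_0<L$ and $\theta_0>0$, and let $F_0=\{f\in F:[f]\le L_0,\ \theta(f)\ge\theta_0\}$. Positive constants $c,C$ depend only on $p,\beta,L,A$ and, where relevant, $L_0,\theta_0$. Subscripts show further dependence. We write $\|\cdot\|$ for the $L^2(\mathbb R^p)$ norm. In each section the statements come first and the proofs last.

**DEFINITION 2.1.** For $t>f(x)$ and $s<\theta$, let
$$D^+(x,t)=\inf\{\|g-f\|:g\in H,\ g(x)\ge t\},\qquad D^-(s)=\inf\{\|g-f\|:g\in H,\ \theta(g)\le s\}.$$
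For $t>\theta$, let $M(t,r)$ be the largest number of points of $\{x\in A:D^+(x,t)\le r\}$ at mutual distances at least $r^{1/(\beta\kappa)}$. Put
$$\sigma^+(t)=\sup_{r:\,M(t,r)\ge1}\frac{\sqrt\ell+\sqrt{\log M(t,r)}}{r},\qquad \sigma^-(s)=\frac{\sqrt\ell}{D^-(s)}, \tag{2.1}$$
$$\sigma=\inf_{\theta<t<\theta+2d}\max\{\sigma^+(t),\sigma^-(t-2d)\},\qquad n^*=2\theta\sigma^2. \tag{2.2}$$

The function $\sigma^+$ is nonincreasing and $\sigma^-$ is nondecreasing.

**DEFINITION 2.2.** Let $A_u=\{x\in A:f(x)\ge\theta-u\}$, and let $K(u)$ be the least number of open balls of radius $u^{1/\beta}$ covering $A_u$. Put
$$\tau(\xi)=\sup_{\lambda\ge\xi}\lambda^{-2\kappa}\{\ell+\log K(\lambda d)\},\qquad \tau=\tau(1).$$

Since the sets $A_u$ are nested,
$$K(u')\le C(u/u')^{p/\beta}K(u)\qquad(u'\le u). \tag{2.3}$$
Unless we say otherwise, limits are taken along sequences of triples $(f,d,\alpha)$ with
$$f\in F_0,\qquad d\to0,\qquad\tau\to\infty. \tag{2.4}$$
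The last condition holds if $\alpha\to0$ or if $K(d)\to\infty$.

**THEOREM 2.1.** Assume (2.4).

(a) Every honest procedure satisfies $P_f\{N\le(1-\zeta)n^*\}\le2\alpha+o(1)$ for each $\zeta>0$.

(b) $(1-2\alpha-o(1))\,n^*\le N^*\le(1+o(1))\,n^*$.

In particular, $N^*/n^*\to1$ uniformly on $F_0$ as $d\to0$ and $\alpha\to0$.

**REMARK 2.1.** To report $[t-2d,t]$, one must exclude the convex set of densities with a smaller maximum. One must also exclude a higher peak at every possible location. These two tasks give $\sigma^-$ and $\sigma^+$. By (a), even for fixed $\alpha$, an honest rule with $N/n(d)\to1$ in probability has $\liminf n(d)/n^*\ge1$ under (2.4).

Part (a), which implies the lower bound in (b), is proved in Section 3. The upper bound is proved in Section 5. Both rest on the fact that $D^\pm$ can be computed from local histograms.

A *grid* is a lattice partition of $\mathbb R^p$ into equal half-open cubes. The *block of radius $w$ about $x$* consists of the $(2w+1)^p$ cubes within $w$ steps of the cube containing $x$. For a finite family $\mathcal C$ of cubes from one grid, put
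$$\|b\|_{\mathcal C}^2=\sum_{Q\in\mathcal C}|Q|^{-1}\Big(\int_Qb\Big)^2\le\|b\|^2.$$

**LEMMA 2.1.** Let $[b]\le2L$. If $\mathcal C$ is the block of radius $k$ about $x$ in a grid of side $a$, then
$$|D^jb(x)|\le Ca^{-j}\big(a^{-p/2}\|b\|_{\mathcal C}+a^\beta\big),\qquad0\le j\le k. \tag{2.5}$$
In particular, $F$ is uniformly bounded and equicontinuous.

There is also $c_0\in(0,1]$ with the following property. Suppose $|b|\ge u$ at $J$ points lying in distinct cubes of some grid of side at least $u^{1/\beta}$. Let $\mathcal C$ contain the blocks of radius $k$ about these points in a grid with side in $(c_0u^{1/\beta}/2,\ c_0u^{1/\beta}]$. Then
$$\|b\|_{\mathcal C}\ge c\sqrt J\,u^\kappa. \tag{2.6}$$

In the next two lemmas, $f$ may be any function with $[f]\le L_0$.

**LEMMA 2.2.** Given $B\ge1$ and $0<\varepsilon<1/4$, there are $R,\delta>0$ for which the following holds. Let $u>0$, and let $Z\neq\emptyset$ be covered by $B$ balls of radius $u^{1/\beta}$. In a grid with side in $(\delta u^{1/\beta}/2,\ \delta u^{1/\beta}]$, let $\mathcal C$ consist of the cubes within distance $Ru^{1/\beta}$ of $Z$. Suppose $g\in H$ and $\|g-f\|_{\mathcal C}\le Bu^\kappa$.

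Then there are functions $\chi,\chi_0$ with values in $[0,1]$, equal to 1 on $Z$ and vanishing beyond distance $Ru^{1/\beta}$ from $Z$, such that both functions
$$b^\pm=(1-2\varepsilon)\chi\,(g-f)\pm3\varepsilon u\chi_0$$
satisfy
$$[f+b^\pm]\le L-\tfrac12\varepsilon(L-L_0),\qquad |b^\pm|\le C_Bu,\qquad\|b^\pm\|\le\|g-f\|_{\mathcal C}+C_B\varepsilon u^\kappa. \tag{2.7}$$
The constant $C_B$ does not depend on $\varepsilon$.

**LEMMA 2.3.** With $\Delta=t-f(x)>0$,
$$c\Delta^\kappa\le D^+(x,t)\le C\Delta^\kappa,\qquad D^-(s)\ge c(\theta-s)^\kappa. \tag{2.8}$$
In (a) and (b), use the notation of Lemma 2.2 with $Z=\{x\}$, $u=\Delta$ and $B$ a sufficiently large constant.

(a) If $g\in H$ and $g(x)\ge t-\varepsilon\Delta$, then $\|g-f\|_{\mathcal C}\ge(1-C\varepsilon)D^+(x,t)$.

(b) For a suitable $g$, we have $b^+(x)\ge(1+\varepsilon)\Delta$ and $\|b^+\|\le(1+C\varepsilon)D^+(x,t)$.

(c) Let $\theta-2d\le s<\theta$ and $\theta(g)\le s$. If Lemma 2.2 applies with $Z=\{x\in A:f(x)>s\}$ and $u=2d$, then $\theta(f+b^-)\le s$.

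**LEMMA 2.4.** On $F_0$ we have $\sigma\asymp d^{-\kappa}\sqrt\tau$, so that $n^*\asymp d^{-2\kappa}\tau$. There is a constant $c_1\in(0,1)$ such that $\sigma^+(\theta+c_1d)\ge\sigma$, and the infimum in (2.2) may be restricted to $t\ge\theta+c_1d$.

**PROOF OF LEMMA 2.1.** Rescale so that $a=1$. If $P$ is a polynomial of degree at most $k$, then $y\mapsto\int_{y+[0,1]^p}P$ is a polynomial with the same terms of highest degree. If it vanishes on a lattice block with $2k+1$ points per side, then $P=0$. Thus $\|\cdot\|_{\mathcal C}$ is a norm on these polynomials. Apply equivalence of norms to the Taylor polynomial of $b$ at $x$, whose remainder is bounded by $C$ on the block. This gives (2.5).

With $j=0$ and $c_0$ small, (2.5) gives (2.6) for $J=1$. For general $J$, sum the squares, noting that each cube belongs to a bounded number of the blocks. ∎

**PROOF OF LEMMA 2.2.** Rescale so that $u=1$, and put $b=g-f$ and $\gamma=\beta-k$. Merge the cubes dyadically into cubes with side in $(1/2,1]$. This does not increase the histogram norm. Hence, for large $R$, (2.5) gives $|D^jb|\le C_B$ for $j\le k$ within distance $R/2+1$ of $Z$.

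By smoothing an indicator, choose $\chi$ equal to 1 on $Z$, vanishing beyond distance $R/2$, and with $|D^j\chi|\le CR^{-j}$ for $j\le k+1$. Choose $\chi_0$ in the same way at a fixed radius, large enough that $3[\chi_0]\le L-L_0$. Then $\|\chi_0\|\le C_B$.

By Leibniz's rule, $D^k(\chi b)-\chi D^kb$ and its first derivatives are bounded by $C_B/R$. If $z\in\operatorname{supp}\chi$, then
$$\chi(y)D^kb(y)-\chi(z)D^kb(z)=\chi(y)\{D^kb(y)-D^kb(z)\}+\{\chi(y)-\chi(z)\}D^kb(z),$$
and the last term has norm at most $C_BR^{-\gamma}|y-z|^\gamma$. If neither point is in the support, the left side vanishes. For each constant $\lambda\in[0,1-2\varepsilon]$,
$$[f+\lambda b]\le(1-\lambda)L_0+\lambda L\le L-2\varepsilon(L-L_0).$$
Using this with $\lambda=(1-2\varepsilon)\chi(y)$, we obtain
$$[f+b^\pm]\le L-\varepsilon(L-L_0)+C_BR^{-\gamma}.$$
Taking $R$ large gives the first part of (2.7), and the second part is immediate. Finally, $b$ oscillates by at most $C_B\delta^{\min(\beta,1)}$ on each cube meeting $\operatorname{supp}\chi$. Therefore
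$$\|\chi b\|\le\|b\|_{\mathcal C}+C_BR^{p/2}\delta^{\min(\beta,1)},$$
and taking $\delta$ small gives the third part. ∎

**PROOF OF LEMMA 2.3.** The lower bounds in (2.8) follow from (2.6). For the upper bound take $g=f+\Delta\chi_0$.

Part (a) follows from (2.8) if $\|g-f\|_{\mathcal C}>B\Delta^\kappa$. Otherwise
$$b^+(x)\ge(1-2\varepsilon)(1-\varepsilon)\Delta+3\varepsilon\Delta\ge\Delta,$$
so $D^+(x,t)\le\|b^+\|$, and (2.7) applies. For (b), take $g\in H$ with $g(x)\ge t$ and $\|g-f\|\le(1+\varepsilon)D^+(x,t)$.

For (c), on $Z$ we have $f+b^-=(1-2\varepsilon)g+2\varepsilon f-6\varepsilon d\le s$. On $A\setminus Z$ we have $f+b^-\le\max(f,g)\le s$. ∎

**PROOF OF LEMMA 2.4.** Let $\theta<t\le\theta+2d$. By (2.8) and comparison of packing with covering numbers,
$$M(t,r)\le CK(Cr^{1/\kappa}),\qquad M(t,Cu^\kappa)\ge\max\{1,cK(u)\}\quad(u\ge d). \tag{2.9}$$
Since $\ell>1$, this gives $\sigma^+(t)\ge cd^{-\kappa}\sqrt\tau$. As $M(\theta+d,r)=0$ for $r<cd^\kappa$, it also gives $\sigma^+(\theta+d)\le Cd^{-\kappa}\sqrt\tau$. Together with $\sigma^-(\theta-d)\le Cd^{-\kappa}\sqrt\ell$, this proves the first claim.

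At a maximizer, (2.8) yields $\sigma^+(t)\ge c\sqrt\ell\,(t-\theta)^{-\kappa}$. Choose $c_1$ so that $\sigma^+(\theta+c_1d)\ge\sigma^-(\theta-d)$. For $t\le\theta+c_1d$, the maximum in (2.2) then equals $\sigma^+(t)$, which is nonincreasing. ∎

## 3. A Lower Bound for All Stopping Rules

Write $f_b=(f+b)/(1+\int b)$. Consider perturbations $b_1,\dots,b_J$ with $\|b_j\|\le r$ and with disjoint supports, each of volume at most $v$. Assume, uniformly in $j$, that
$$\sup|b_j|\to0,\qquad f=\theta+o(1)\text{ on }\operatorname{supp}b_j,\qquad v(1+\log J)\to0. \tag{3.1}$$

**LEMMA 3.1.** Let $f\in F_0$, assume (3.1), and fix $\zeta\in(0,1)$.

(a) If $J\to\infty$ and $r\sqrt{n/(2\theta)}\le(1-\zeta)\sqrt{\log J}$, then $J^{-1}\sum_jP^n_{f_{b_j}}-P_f^n\to0$ in total variation.

(b) Suppose $\ell+\log J\to\infty$ and $r\sqrt{n/(2\theta)}\le(1-\zeta)(\sqrt\ell+\sqrt{\log J})$. Let $E$ depend on $X_1,\dots,X_n$ and independent randomization. If $P_{f_{b_j}}(E)\le\alpha$ for all $j$, then $P_f(E)\le\alpha+o(1)$.

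**REMARK 3.1.** Part (a) is a standard mixture bound; compare Dümbgen and Spokoiny (2001, Lemma 6.2) and Armstrong (2014). Part (b) passes through perturbations of intermediate size, which is why the square roots add in (2.1).

**LEMMA 3.2.** There are $c,d_0>0$ such that $N^*\ge cn^*$ for all $f\in F_0$, $d\le d_0$ and $\alpha\le1/4$.

**PROOF OF LEMMA 3.1.** Put $m_j=\int b_j$, so that $m_j^2\le vr^2$. For $\lambda,\lambda'\in[0,1]$,
$$z=\frac{f_{\lambda'b_j}}{f_{\lambda b_j}}-1=\frac{\lambda'-\lambda}{1+\lambda'm_j}\Big\{\frac{(1+\lambda m_j)b_j}{f+\lambda b_j}-m_j\Big\}$$
is uniformly $o(1)$. Under $f_{\lambda b_j}$ it has mean zero and second moment at most $(1+o(1))(\lambda-\lambda')^2r^2/\theta$. Expanding $-\log(1+z)$ and using Chebyshev's inequality, we find that if $y\to\infty$ and $|\lambda-\lambda'|\,r\sqrt{n/(2\theta)}\le(1-\zeta)\sqrt y$, then
$$P_{f_{\lambda b_j}}\Big\{\prod_{i\le n}\frac{f_{\lambda b_j}}{f_{\lambda'b_j}}(X_i)\le e^{(1-\zeta)y}\Big\}\to1\quad\text{uniformly in }j. \tag{3.2}$$

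For (a), let $\Lambda_j$ be the likelihood ratio of $f_{b_j}$ to $f$, and put $W_j=\Lambda_j1\{\Lambda_j\le J^{1-\zeta}\}$. By (3.2), $E_fW_j\to1$. Also $E_fW_j^2\le J^{1-\zeta}$, and for $i\ne j$,
$$E_fW_iW_j\le E_f\Lambda_i\Lambda_j=\Big(1-\frac{m_im_j}{(1+m_i)(1+m_j)}\Big)^n=1+o(1),$$
because $nm_j^2=O(v\log J)$. Hence $J^{-1}\sum W_j\to1$ in $L^2$, and $J^{-1}\sum\Lambda_j\to1$ in $L^1$.

For (b), pass to subsequences. If $\ell$ is bounded, use (a) with $\zeta/2$. If both $\ell$ and $J$ diverge, put $\lambda=\sqrt{\log J}/(\sqrt\ell+\sqrt{\log J})$. Then (3.2), with $\lambda'=1$ and $y=\ell$, gives
$$P_{f_{\lambda b_j}}(E)\le\alpha e^{(1-\zeta)\ell}+o(1)\to0.$$
Part (a), applied to the $\lambda b_j$, now gives $P_f(E)\to0$. If $J$ is bounded, the last display holds with $\lambda=0$ and with $\zeta/2$ in place of $\zeta$. ∎

**PROOF OF THEOREM 2.1(a).** It suffices to bound $P_f\{N\le n\}$ for $n=\lfloor(1-\zeta)^2n^*\rfloor$, where $0<\zeta<1$. Let
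$$t_0=\sup\{t\in(\theta,\theta+2d):\sigma^+(t)\ge\sigma\}\ge\theta+c_1d.$$
Then $\sigma^+(t)\ge\sigma$ for $\theta<t<t_0$, and $\sigma^-(t-2d)\ge\sigma$ for $t_0<t<\theta+2d$. Take $\varepsilon$ small relative to $\zeta$, and put $\eta=\varepsilon c_1/20$. Split $\{N\le n\}$ into $E_1$, on which $T+d<t_0+4\eta d$, and the remainder $E_2$.

*The event $E_1$.* Put $t=t_0-\eta d\ge\theta+c_1d/2$. Choose $r$ such that $J=M(t,r)\ge1$ and
$$\sqrt\ell+\sqrt{\log J}\ge(1-\varepsilon)\sigma r.$$
By (2.8), $r\ge cd^\kappa$, so $\ell+\log J\ge c\tau\to\infty$. As $A$ is bounded, $\log J\le C\log(2+1/r)\le C\log(2/d)$. Since $\sigma\ge c\sqrt\ell\,d^{-\kappa}$, it follows that $r\le Cd^\kappa\sqrt{\log(2/d)}\to0$.

At the $J$ separated points $x_j$, put $\Delta_j=t-f(x_j)\le Cr^{1/\kappa}$, and let $b_j$ be the perturbations of Lemma 2.3(b). Their supports have radius at most $C_\varepsilon r^{1/(\beta\kappa)}$. We may therefore keep a proportion at least $c_\varepsilon$ of them with disjoint supports. This changes $\sqrt\ell+\sqrt{\log J}$ by a factor $1+o(1)$, and (3.1) holds.

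We have $\int b_j=o(\Delta_j)$. By (2.7), eventually $f_{b_j}\in F$, and
$$\theta(f_{b_j})\ge t+\varepsilon\Delta_j/2\ge t_0+4\eta d.$$
Honesty gives $P_{f_{b_j}}(E_1)\le\alpha$. Since $\|b_j\|\le(1+C\varepsilon)r$, Lemma 3.1(b) gives $P_f(E_1)\le\alpha+o(1)$.

*The event $E_2$.* Put $s=t_0-2d+\eta d$, so that $T-d\ge s+3\eta d$ on $E_2$. If $s+3\eta d>\theta$, honesty gives $P_f(E_2)\le\alpha$. Otherwise $\sigma^-(s)\ge\sigma$, and
$$c(\eta d)^\kappa\le D^-(s)\le\sqrt\ell/\sigma\le Cd^\kappa.$$
In particular $\ell\ge c_\eta\tau\to\infty$. Choose $g\in H$ with $\theta(g)\le s$ and $\|g-f\|\le(1+\varepsilon)D^-(s)$. By (2.6), the set $Z=\{x\in A:f(x)>s+\eta d\}$ is covered by $C_\eta$ balls of radius $h$.

Apply Lemmas 2.2 and 2.3(c) at the level $s+\eta d$, with a sufficiently small $\varepsilon'$ in place of $\varepsilon$. We obtain $b=b^-$ with $\|b\|\le(1+2\varepsilon)D^-(s)$ and $\int b=o(d)$. Eventually $f_b\in F$ and $\theta(f_b)\le s+2\eta d$, so $P_{f_b}(E_2)\le\alpha$. Lemma 3.1(b), with $J=1$, gives $P_f(E_2)\le\alpha+o(1)$. ∎

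**PROOF OF LEMMA 3.2.** Otherwise $N^*/n^*\to0$ along a sequence with $d\to0$. By Theorem 2.1(a) we may suppose that $\tau$ is bounded, so that $n^*\asymp d^{-2\kappa}$. At a maximizer place a smooth bump $b$ of height $3d$ and radius $Ch$, with $[b]\le(L-L_0)/2$. Eventually $f_b\in F$ and $\theta(f_b)>\theta+2d$. The Kullback–Leibler divergence between $f$ and $f_b$ is at most $Cd^{2\kappa}$. For $n=\lfloor cd^{-2\kappa}\rfloor$, Pinsker's inequality and (1.1) give $P_f\{N\le n\}\le2\alpha+1/4\le3/4$, a contradiction. ∎

## 4. A Stopping Rule Based on Local Likelihood Ratios

Let $\mathcal Q_i$, $i\in\mathbb Z$, be the grid of side $2^ih$ with a vertex at the origin. For a sample of size $n$ with empirical distribution $P_n$, and a finite family $\mathcal C\subset\mathcal Q_i$, define
$$G(\mathcal C,g)=\Big\{n\sum_QP_n(Q)\log\frac{P_n(Q)}{P_g(Q)}\Big\}^{1/2}.$$
The sum runs over the cubes of $\mathcal C$ and the complement of their union. By the log-sum inequality, $G$ increases with $\mathcal C$. We say that $g$ *passes $\mathcal C$ at stage $m$* if
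$$G(\mathcal C,g)\le\sqrt{|\mathcal C|}+\sqrt{\ell+|i|+3\log m+2}. \tag{4.1}$$

**STOPPING RULE 4.1.** Sample in batches of size $n_0=\lceil d^{-2\kappa}\rceil$, and put $w_m=\lceil\log(m+1)\rceil$. After $m$ batches, proceed as follows.

1. For $x\in A$, consider the $g\in F$ which pass the block of radius $w_m$ about $x$ in every $\mathcal Q_i$, using all $m$ batches. Let $U_m(x)$ be the supremum of $g(x)$ over these $g$, with $\sup\emptyset=0$. Put $\bar\theta_m=\sup_AU_m$.

2. For $1\le j<m$ and each integer $l$ with $|l|\le w_m$, let $\mathcal E_{j,l}$ consist of the cubes of $\mathcal Q_0$ meeting $\{x\in A:U_j(x)\ge\bar\theta_j-2^ld\}$. Draw $w_m$ cubes independently and uniformly from each $\mathcal E_{j,l}$. Let $\mathcal S_{j,m}$ be the set of cubes drawn for this $j$.

3. Let $\mathcal C_{j,m,i}$ be the union of the blocks of radius $w_m$ in $\mathcal Q_i$ about the centers of the cubes of $\mathcal S_{j,m}$. Consider the $g\in F$ which, for all $j<m$ and all $i$, pass $\mathcal C_{j,m,i}$ using only batches $j+1,\dots,m$. Let $\underline\theta_m$ be the infimum of $\theta(g)$ over these $g$, with $\inf\emptyset=\infty$.

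Stop at the first $m\ge2$ with $\bar\theta_m-\underline\theta_m\le2d$. Put $N(d)=mn_0$ and $T=\bar\theta_m-d$.

The extrema are taken over Borel subsets of Polish spaces and are universally measurable. In the proofs we regard all stages as defined, whether or not sampling has stopped.

**THEOREM 4.1.** Stopping Rule 4.1 is honest. For every $f\in F$,
$$P_f\{N(d)>mn_0\}\le Cm^{-2}\qquad\text{whenever }m\ge C\tau. \tag{4.2}$$
Hence $E_fN(d)\le Cd^{-2\kappa}\tau$ on $F$. Moreover, $E_fN(d)\le CN^*$ for all $f\in F_0$, $d\le d_0$ and $\alpha\le1/4$.

**REMARK 4.1.** The threshold (4.1) has no correction for the number of locations. For the upper limit, only the tests at one true maximizer must be passed; this is the intersection–union principle (Berger (1982)). For the lower limit, the locations are selected and tested on different observations.

**LEMMA 4.1.** For fixed $\mathcal C$ and $y>0$,
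$$P_f\{G(\mathcal C,f)>\sqrt{|\mathcal C|}+\sqrt y\}\le e^{-y}. \tag{4.3}$$
Let $f,g\in F$, let $\rho=G(\mathcal C,f)+G(\mathcal C,g)$, and let $V$ be the volume of one cube. Then
$$\|g-f\|_{\mathcal C}\le C\rho/\sqrt n, \tag{4.4}$$
$$\|g-f\|_{\mathcal C}\le\rho\sqrt{2/n}\,\Big(\sup_{\cup\mathcal C}\sqrt f+\rho/\sqrt{nV}\Big). \tag{4.5}$$

**LEMMA 4.2.** There is a constant $C_0$ such that, for $\xi>0$, $f\in F$ and $m\ge C_0\tau(\xi)$, with probability at least $1-C_\xi m^{-2}$,
$$U_m(x)\le f(x)+\tfrac12\max\{\xi d,\ \theta-f(x)\}\qquad\text{for all }x\in A. \tag{4.6}$$

The families used at stage $m$ contain at most $Cw_m^{p+2}$ cubes. Every threshold (4.1) is therefore at most
$$\sqrt\ell+\sqrt{|i|}+o(\sqrt m), \tag{4.7}$$
where the last term does not depend on $f,d,\alpha$.

**PROOF OF LEMMA 4.1.** Put $q=|\mathcal C|$. Theorem I.3 of Agrawal (2020), for a multinomial with $q+1$ cells, states that
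$$E_f\exp\{\lambda G(\mathcal C,f)^2\}\le(1-\lambda)^{-q}\qquad(0\le\lambda<1).$$
Markov's inequality with $\lambda=\sqrt y/(\sqrt q+\sqrt y)$ gives (4.3).

Next, $G(\mathcal C,g)^2/n$ is the sum over the cells of $a\log(a/b)-a+b$, where $a=P_n(Q)$ and $b=P_g(Q)$. Each term is at least $(\sqrt a-\sqrt b)^2$. The triangle inequality and the boundedness of $F$ now give (4.4). The same bound shows that $\sqrt{P_n(Q)/V}$ and $\sqrt{P_g(Q)/V}$ are at most the last factor of (4.5). Each term is also at least $(a-b)^2/\{2\max(a,b)\}$. Applying this to $f$ and to $g$ gives (4.5). ∎

**PROOF OF LEMMA 4.2.** We may assume $m$ is large in terms of $\xi$. For $x\in A$, let $l\ge0$ be the least integer with $x\in A_{\lambda d}$, where $\lambda=2^l\xi$. It suffices to show that $U_m(x)\le f(x)+\lambda d/4$.

Let $\mathcal C\subset\mathcal Q_i$ be the block about $x$ required by (2.6) for $u=\lambda d/4$. Then $|i|\le C_\xi(l+1)$, and at most $CK(\lambda d)$ blocks occur for a given $l$. By (4.3), except with probability $Cm^{-2}$, all these blocks satisfy
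$$G(\mathcal C,f)\le C+\sqrt{\log K(\lambda d)+l+2\log m}.$$
Suppose $g$ is admitted in the definition of $U_m(x)$ and $g(x)>f(x)+\lambda d/4$. Then (2.6), (4.4) and (4.7) give
$$c\lambda^\kappa\sqrt m\le\rho\le2\lambda^\kappa\sqrt{\tau(\xi)}+C_\xi\sqrt{l+1}+o(\sqrt m).$$
If $C_0$ and $m$ are large, this is impossible for every $l$. ∎

**PROOF OF THEOREM 4.1.** By (4.3), the probability that $f$ fails one of the stage $m$ tests about a fixed point is at most
$$\alpha m^{-3}e^{-2}\sum_ie^{-|i|}\le0.3\,\alpha m^{-3}.$$
In particular,
$$P_f\{U_m(x)<f(x)\}\le m^{-3}\qquad(x\in A). \tag{4.8}$$
The same bound $0.3\,\alpha m^{-3}$ holds for the tests in step 3 with a given $j$, by conditioning on the first $j$ batches and on $\mathcal S_{j,m}$. Take $x$ to be a maximizer and sum over $j$ and $m$. With probability at least $1-\alpha$, we have $\underline\theta_m\le\theta\le\bar\theta_m$ for all $m$. Honesty will therefore follow from (4.2).

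Let $m\ge C\tau$ and $j=\lfloor m/2\rfloor$. By (2.3), $\tau(1/4)\le C\tau$. Except with probability $Cm^{-2}$, then, $\bar\theta_j\ge\theta$ and (4.6) holds with $\xi=1/4$ at stages $j$ and $m$. On this event $\bar\theta_m\le\theta+d/8$, and every $x$ with $U_j(x)\ge\bar\theta_j-d/8$ lies in $A_{d/4}$. Some cube of $\mathcal S_{j,m}$ contains such a point.

Let $i$ be the fixed grid index required by (2.6) for $u=d/4$. Except with probability $m^{-2}$, $G(\mathcal C_{j,m,i},f)=o(\sqrt m)$. If some $g$ admitted in step 3 had $\theta(g)<\theta-d/2$, then (2.6) and (4.4) would give $c\sqrt m\le\sqrt\ell+o(\sqrt m)$. This is false for $m\ge C\tau$. Thus $\underline\theta_m\ge\theta-d/2$, and the rule has stopped by stage $m$. This proves (4.2). The last assertion follows from Lemmas 2.4 and 3.2. ∎

## 5. Efficiency of the Stopping Rule

To reach the exact constant, step 2 must locate the nearly maximal set from a small fraction of the sample. This is possible unless the covering number $K$ falls abruptly near the scale $d$.

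**DEFINITION 5.1.** A width $d$ is *$\Gamma$-regular* for $f$ if $K(\lambda d)\le e^{\Gamma\lambda}K(d/\lambda)$ for all $\lambda\ge1$. A set $D$ of widths has *logarithmic density zero* if $\{v\in[0,y]:e^{-v}\in D\}$ has measure $o(y)$ as $y\to\infty$.

**THEOREM 5.1.** Assume (2.4), and suppose $d$ is $\Gamma$-regular for $f$ with $\Gamma$ fixed. Then Stopping Rule 4.1 satisfies
$$P_f\{N(d)>(1+\zeta)n^*\}\to0\ \text{ for each }\zeta>0,\qquad E_fN(d)\le(1+o(1))\,n^*.$$

**COROLLARY 5.1.** Let $f$ be any density with $[f]<L$ and $\theta>0$, and let $\alpha=\alpha(d)\to0$. There is a set of logarithmic density zero outside which, as $d\to0$,
$$N(d)/n^*\to1\text{ in probability},\qquad E_fN(d)/N^*\to1.$$

For the proof, fix $0<\zeta<1/2$. By Lemma 2.4, choose $t\in[\theta+c_1d,\ \theta+2d)$ with
$$\max\{\sigma^+(t),\sigma^-(t-2d)\}\le(1+\zeta)\sigma.$$
Put
$$m=\Big\lceil\frac{(1+\zeta)^4n^*}{(1-\zeta)n_0}\Big\rceil,\qquad j=\lfloor\zeta m\rfloor.$$
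Then $m\asymp\tau\to\infty$. Both $n=mn_0$ and $n=(m-j)n_0$ satisfy
$$\sqrt{2\theta/n}\,\max\{\sigma^+(t),\sigma^-(t-2d)\}\le(1+\zeta)^{-1}. \tag{5.1}$$

**LEMMA 5.1.** Under (2.4), there is $\eta\in(0,c_1)$, depending on $\zeta$, such that $P_f\{\bar\theta_m\le t-2\eta d\}\to1$.

Put $s=t-2d-\eta d$, so that $\theta-2d\le s<\theta-\eta d$. Let $\mathcal Z$ consist of the cubes of $\mathcal Q_0$ meeting $Z=\{x\in A:f(x)>s\}$. Let $\Omega(J)$ be the event that $\mathcal S_{j,m}$ contains at least $\min(J,|\mathcal Z|)$ cubes of $\mathcal Z$.

**LEMMA 5.2.** Under (2.4), there is an integer $J$, depending on $\zeta$, such that
$$P_f\big(\Omega(J)\cap\{\underline\theta_m<s-\eta d\}\big)\to0.$$

**LEMMA 5.3.** Under the conditions of Theorem 5.1, $P_f(\Omega(J))\to1$ for each fixed $J$.

**LEMMA 5.4.** For every $f\in F$, $y\ge1$ and $\Gamma\ge C$, the width $e^{-v}$ is $\Gamma$-regular for all $v\in[0,y]$ outside a set of measure at most $Cy/\Gamma$.

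**PROOF OF LEMMA 5.1.** Put $n=mn_0$, and take $\varepsilon$ small relative to $\zeta$. Let
$$r_0=\inf_AD^+(\cdot,t)\asymp d^\kappa,\qquad r_l=(1+\varepsilon)^lr_0.$$
For $x\in A$, choose $l\ge0$ with $r_l\le D^+(x,t)<r_{l+1}$. Then $\Delta=t-f(x)\asymp r_l^{1/\kappa}$. Let $\mathcal C\subset\mathcal Q_i$ be a block about $x$ which contains the family in Lemma 2.3(a), with a radius depending only on $\varepsilon$.

We have $|i|\le C_\varepsilon(l+1)$. Since a maximal separated set yields a covering, at most $C_\varepsilon M(t,r_{l+1})$ blocks occur for a given $l$. By (4.3), with probability tending to one they all satisfy
$$G(\mathcal C,f)\le C_\varepsilon+\sqrt{\log M(t,r_{l+1})+l+\log m}.$$
On this event, for every $g$ admitted in the definition of $U_m(x)$,
$$\rho\le\sqrt\ell+\sqrt{\log M(t,r_{l+1})}+C_\varepsilon\sqrt{l+1}+o(\sqrt m). \tag{5.2}$$
Since $\sqrt n\,r_l\ge c\sqrt m(1+\varepsilon)^l$, the last two terms are $o(\sqrt n\,r_l)$ uniformly in $l$.

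Suppose first that $\Delta\le\sqrt d$. The first two terms of (5.2) sum to at most $\sigma^+(t)r_{l+1}$. On the block $f=\theta+o(1)$, and $\rho/\sqrt{nV}\le C_\varepsilon\Delta\to0$. Thus (4.5) and (5.1) give
$$\|g-f\|_{\mathcal C}\le\frac{1+\varepsilon+o(1)}{1+\zeta}\,r_l. \tag{5.3}$$
If instead $\Delta>\sqrt d$, then $\sqrt n\,r_l\ge c\sqrt m\,d^{-\kappa/2}$, whereas $\ell\le Cm$ and $\log M(t,r_{l+1})\le C\log(2/d)$. Hence $\rho=o(\sqrt n\,r_l)$, and (5.3) follows from (4.4).

The right side of (5.3) is eventually less than $(1-C\varepsilon)D^+(x,t)$. Lemma 2.3(a) gives $g(x)<t-\varepsilon\Delta\le t-\varepsilon c_1d$. Take $\eta=\varepsilon c_1/2$. ∎

**PROOF OF LEMMA 5.2.** We shall use only two grid indices $i$, both fixed. For both, $G(\mathcal C_{j,m,i},f)=o(\sqrt m)$ with probability tending to one. On this event every $g$ admitted in step 3 satisfies
$$\rho\le\sqrt\ell+o(\sqrt m),\qquad\|g-f\|_{\mathcal C_{j,m,i}}\le Cd^\kappa, \tag{5.4}$$
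by (4.7) and (4.4). Suppose that $\Omega(J)$ occurs and that such a $g$ has $\theta(g)<s-\eta d$.

If $|\mathcal Z|\ge J$, then $f-g\ge\eta d$ at points of $J$ different cubes of $\mathcal S_{j,m}$. By (2.6) and (5.4), $c\sqrt J\,\eta^\kappa\le C$. Choose $J$ so large that this fails.

Otherwise $|\mathcal Z|<J$ and $\mathcal Z\subset\mathcal S_{j,m}$. Apply Lemma 2.2 to $Z$ with $u=2d$, with $B$ depending on $J$, and with a small $\varepsilon$. Its family $\mathcal C$ is eventually contained in $\mathcal C_{j,m,i}$, so (5.4) supplies the required norm bound. By Lemma 2.3(c), (2.7), (4.5) and (5.1),
$$D^-(s)\le\|g-f\|_{\mathcal C}+C_B\varepsilon d^\kappa\le\frac{D^-(s)}{1+\zeta}+o(d^\kappa)+C_B\varepsilon d^\kappa.$$
Here we used $\sigma^-(s)\le\sigma^-(t-2d)$. Since $D^-(s)\ge c(\eta d)^\kappa$, this is impossible if $\varepsilon$ is small enough. ∎

**PROOF OF LEMMA 5.3.** Regularity and (2.3) give $\ell+\log K(\lambda d)\le C_\Gamma\lambda\tau$ for $\lambda\ge1$. Hence $\tau(\xi)\le C_\Gamma\tau/\xi$ for $\xi\ge1$. We can therefore fix $\xi=2^l\ge4$ so that eventually $j\ge C_0\tau(\xi)$.

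By Lemma 4.2 and (4.8), with probability tending to one, (4.6) holds at stage $j$ and $\theta\le\bar\theta_j\le\theta+\xi d/2$. On this event every cube of $\mathcal E_{j,l}$ meets $A_{2\xi d}$. Using (2.3), regularity with $\lambda=\max(2\xi,1/\eta)$, and $A_{\eta d}\subset Z$, we get
$$|\mathcal E_{j,l}|=O(K(2\xi d))=O(K(\eta d))=O(|\mathcal Z|). \tag{5.5}$$

For each $Q\in\mathcal Z$ fix $x_Q\in Q\cap Z$. If $U_j(x_Q)\ge f(x_Q)$, then $U_j(x_Q)\ge\theta-2d\ge\bar\theta_j-\xi d$, so $Q\in\mathcal E_{j,l}$. By (4.8) and Markov's inequality, with probability tending to one at most $|\mathcal Z|/(2J)$ cubes of $\mathcal Z$ are missing from $\mathcal E_{j,l}$.

As long as fewer than $\min(J,|\mathcal Z|)$ cubes of $\mathcal Z$ have been drawn, at least $|\mathcal Z|/J$ remain undrawn. By (5.5), each further draw from $\mathcal E_{j,l}$ finds a new one with probability bounded away from zero. Since $w_m\to\infty$, the lemma follows. ∎

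**PROOF OF LEMMA 5.4.** Put $a(v)=\log K(e^{-v})\ge0$. This function is upper semicontinuous, and is bounded for $v\le0$. By (2.3), $a(v')-a(v)\le C(1+v'-v)$ for $v'\ge v$. For each integer $q\ge1$, therefore,
$$Y_q(v)=a(v-q)-a(v+q)+C(1+2q)\ge0,$$
and
$$\int_0^yY_q\le\int_{-q}^qa+C(1+2q)y\le C'q^2y.$$
Thus $Y=\sum_qe^{-q}Y_q$ satisfies $\int_0^yY\le Cy$. If $d=e^{-v}$ and $e^{q-1}\le\lambda\le e^q$, then (2.3) gives
$$\log\{K(\lambda d)/K(d/\lambda)\}\le Y_q(v)+C\le(eY(v)+C)\lambda.$$
Now apply Markov's inequality to $Y$. ∎

**PROOF OF THEOREM 5.1.** By Lemmas 5.1–5.3, with probability tending to one,
$$\bar\theta_m-\underline\theta_m\le(t-2\eta d)-(s-\eta d)=2d.$$
Hence $P_f\{N(d)>mn_0\}\to0$. By (4.2),
$$E_fN(d)/n_0\le m+C\tau P_f\{N(d)>mn_0\}+C=(1+o(1))\,m.$$
Finally let $\zeta\downarrow0$. ∎

**PROOF OF THE UPPER BOUND IN THEOREM 2.1(b).** List the cubes $Q\in\mathcal Q_0$ meeting $A$ in decreasing order of $\sup_{Q\cap A}f$. Modify Stopping Rule 4.1 by adding the first $w_m$ cubes of this list, or all of them if there are fewer, to each $\mathcal S_{j,m}$. The list is not random, so the rule remains honest over all of $F$. The proofs of (4.2) and of Lemmas 5.1 and 5.2 are unchanged. But now $\Omega(J)$ is certain once $w_m\ge J$, and the preceding proof applies without regularity. ∎

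**PROOF OF COROLLARY 5.1.** For each fixed $\Gamma$, Theorems 2.1 and 5.1 give both limits along the $\Gamma$-regular widths. They therefore hold along the $\Gamma(d)$-regular widths, for a step function $\Gamma(d)$ tending to infinity slowly enough. By Lemma 5.4, the remaining widths lie in a set of logarithmic density zero. ∎

## 6. Explicit Constants and Exceptional Widths

Let $D_0=\inf\{\|b\|:[b]\le L,\ b(0)\ge1\}$ be the usual optimal recovery constant. For $\beta\le1$, $D_0^2=\int(1-L|x|^\beta)_+^2\,dx$. Let $P_x$ be the Taylor polynomial of $f$ of degree $k$ at $x$, and recall that $A_0$ is the set of maximizers. The formula for $n^*$ simplifies under the condition
$$f(y)-P_x(y)=o(|y-x|^\beta)\quad\text{as }|y-x|+\operatorname{dist}(x,A_0)\to0. \tag{6.1}$$

**THEOREM 6.1.** Fix $f\in F_0$ satisfying (6.1), and let $d\to0$.

(a) If $K(u)\asymp u^{-\omega}$ as $u\to0$, with $\omega>0$, then uniformly in $\alpha\le1/4$,
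$$n^*\sim\frac{2\theta\,\big(\sqrt\ell+\sqrt{\omega\log(1/d)}\big)^2}{D_0^2\,(2d)^{2+p/\beta}}.$$

(b) If $\operatorname{diam}A_u=o(u^{1/\beta})$ as $u\to0$, and $\alpha\to0$, then
$$n^*\sim\frac{2\theta\,\ell}{D_0^2\,d^{2+p/\beta}}.$$

In both cases all small widths are $\Gamma$-regular for some fixed $\Gamma$, so Theorem 5.1 applies with no exceptional set.

**REMARK 6.1.** Let $f\in F_0$ be infinitely differentiable near a unique maximizer $x_0$, interior to $A$, with nonsingular Hessian there.

For noninteger $\beta>2$, part (b) applies both to $A$ and to $\{x_0\}$. Thus, as $d,\alpha\to0$, the height of the mode costs the same as the density at a known point. This is an optimality counterpart of Lemma 2.2 of Carroll (1975).

For $\beta<2$, part (a) applies with $\omega=p(1/\beta-1/2)$. Together with Theorem 2.1, this gives (1.2). If $\alpha\to0$ with $\ell=o(\log(1/d))$, the mode is more expensive than the known point by an unbounded factor. If $\ell/\log(1/d)\to\infty$, it is cheaper by the factor $2^{2+p/\beta}$, because almost the whole interval can be placed above $\theta$.

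**THEOREM 6.2.** Suppose $A$ has nonempty interior, $\alpha=\alpha(d)\to0$, and $\ell=o(\log(1/d))$. There is $c>0$ such that, for every family of honest procedures $N(d)$, some fixed density $f$ with $[f]\le L/2$ and $\theta(f)>0$ satisfies
$$\limsup_{d\to0}E_fN(d)/N^*\ge1+c.$$

**REMARK 6.2.** The rule requires $\beta$ and $L$. It is honest when $[f]=L$, but we make no claim of efficiency there. For fixed $\alpha$ and bounded $\tau$, we have proved optimality only up to a constant.

Both proofs use the following lemma.

**LEMMA 6.1.** Along a sequence of triples $(f,x,u)$ with $[f]\le L_0$, suppose there are polynomials $P$ of degree at most $k$ such that, for every fixed $R$,
$$\sup\{|f(y)-P(y)|:|y-x|\le Ru^{1/\beta}\}=o(u).$$
Then $D^+(x,f(x)+u)\sim D_0u^\kappa$.

**PROOF OF LEMMA 6.1.** We may assume $P(x)=f(x)$. With $P$ in place of $f$, the value of $D^+$ is $D_0u^\kappa$, by scaling. For the family $\mathcal C$ of Lemma 2.3(a), $\|f-P\|_{\mathcal C}=o(u^\kappa)$. Apply that lemma to $f$ with a near-minimizer $g$ for $P$, and then to $P$ with a near-minimizer for $f$. Let $\varepsilon\downarrow0$. ∎

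**PROOF OF THEOREM 6.1.** Let $t=\theta+ad$, with $0<a\le2$ fixed. By (6.1), Lemma 6.1 applies uniformly to points $x\in A$ with $t-f(x)=O(d)$. With (2.8), this shows that $M(t,r)\ge1$ forces $r\ge(1-o(1))D_0(ad)^\kappa$. It also shows that eventually $M(t,r)\ge c_\varepsilon K(\varepsilon d)$ for $r=(1+\varepsilon)D_0((a+\varepsilon)d)^\kappa$. Using the first part of (2.9), we obtain
$$\sigma^+(\theta+ad)\sim\frac{\sqrt\ell+\sqrt{\omega\log(1/d)}}{D_0(ad)^\kappa}, \tag{6.2}$$
where $\omega=0$ in case (b), since $K$ is then bounded and $\ell\to\infty$.

In case (a), (2.6) gives $D^-(\theta-2u)\ge cu^\kappa\sqrt{K(u)}$. Hence $\sigma^-(t-2d)=o(\sqrt\ell\,d^{-\kappa})$ for each $a<2$. Let $a\uparrow2$ in (6.2), and use $\sigma\ge\sigma^+(\theta+2d)$.

In case (b) there is a unique maximizer $x_0$. Lemma 6.1, applied to $-f$, gives $D^-(\theta-d)\ge(1-o(1))D_0d^\kappa$. Conversely, Lemma 2.3(b), applied to $-f$, gives a function $b$ with
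$$f-b\in H,\qquad b(x_0)\ge(1+\varepsilon)d,\qquad|b|\le C'd,\qquad\|b\|\le(1+C\varepsilon+o(1))D_0d^\kappa.$$
The set $A_{(C'+1)d}$ has diameter $o(h)$, so eventually $b\ge d$ on it. This follows from $[b]\le2L$ if $k=0$, and from (2.5) if $k\ge1$. On the rest of $A$, $f-b\le\theta-d$ because $|b|\le C'd$. Thus $D^-(\theta-d)\sim D_0d^\kappa$. By monotonicity, $\sigma$ lies between $\sigma^+(\theta+d)$ and $\sigma^-(\theta-d)$, which proves (b).

In both cases $K(\lambda d)\le C_fK(d/\lambda)$ for all $\lambda\ge1$ and small $d$, which gives regularity. ∎

**PROOF OF THEOREM 6.2.** Take $L_0=L/2$. Choose a smooth function $\psi\ge0$, supported in the unit ball, whose maximum $a$ is attained exactly on the concentric ball of radius $1/2$. Multiplying by a small constant, arrange that
$$a<1,\qquad[\psi]\le L/4,\qquad\|\psi\|\le D_0.$$
Call a smooth density *flat-topped* if its seminorm is less than $L/2$ and its global maximizers form a closed ball whose interior meets the interior of $A$. A sufficiently dilated and normalized translate of $\psi$ is flat-topped.

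Fix a flat-topped density $\varphi$. It satisfies (6.1), and Theorem 6.1(a) applies with $\omega=p/\beta$. Choose a closed ball interior to both $A$ and the top of $\varphi$. In it place $J\asymp h^{-p}$ points $x_j$ at mutual distances at least $3h$, and put $b_j=d\,\psi((\cdot-x_j)/h)$. For a small fixed $\zeta>0$, let $n=\lfloor(1-\zeta)n^*(\varphi)\rfloor$. Then
$$\|b_j\|\sqrt{n/(2\theta(\varphi))}\le(2^{-\kappa}+o(1))\sqrt{\log J}.$$
By Theorem 2.1(a), $P_\varphi\{N(d)>n\}\to1$. By Lemma 3.1(a), we can choose $j=j(d)$ so that $g_d=\varphi_{b_j}$ satisfies
$$P_{g_d}\{N(d)>n\}\to1. \tag{6.3}$$

For small $d$, the density $g_d$ is again flat-topped. Indeed, $D^k\varphi$ is constant on the top of $\varphi$, and $D^kb_j$ is uniformly $o(1)$ and supported at a distance from the boundary of that top which is bounded below. Hence $[g_d]\le\max([\varphi],L/4)+o(1)$.

We claim that, uniformly over densities $f$ with $[f]\le L/2$ and $\sup|f-g_d|\le d^2$,
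$$n^*(f)\le(1+o(1))(1+a/4)^{-2\kappa}\,n^*(\varphi). \tag{6.4}$$
In (2.2) take
$$t=\theta(f)+(2-a/2)d=\theta(\varphi)+(2+a/2+o(1))d.$$
Then $\sigma^-(t-2d)=O(\sqrt\ell\,d^{-\kappa})$. Put $r_1=(1-\varepsilon)D_0((2+a/2)d)^\kappa$.

All $x\in A$ with $D^+(x,t)\le r_1$ lie within $O(h)$ of $x_j$. If not, there would be such points with $|x-x_j|/h\to\infty$. By (2.8) they would have $t-f(x)\asymp d$. Moreover $f=\varphi+o(d)$ on each $O(h)$-neighborhood of them, so that $t-f(x)\ge(2+a/2+o(1))d$. Condition (6.1) for $\varphi$ and Lemma 6.1 would then contradict $D^+(x,t)\le r_1$.

Thus $M(t,r)=O(1)$ for $r\le r_1$, and $M(t,r)=0$ for $r<cd^\kappa$. For $r>r_1$ we have $\log M(t,r)\le(p/\beta)\log(1/d)+C$. Since $\ell=o(\log(1/d))$, letting $\varepsilon\downarrow0$ proves (6.4).

Now iterate. Start from a flat-topped $\varphi_1$, and let $\varphi_{q+1}$ be the density $g_{d_q}$ obtained from $\varphi_q$. Write $n_q$ for the corresponding $n$. Choose $d_q\downarrow0$ so quickly that the errors in (6.3) and (6.4) at step $q$ are at most $1/q$, that $\theta(\varphi_q)$ increases, and that
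$$\sum_{i>q}\sup|\varphi_{i+1}-\varphi_i|\le d_q^2,\qquad n_q\sum_{i>q}\int|\varphi_{i+1}-\varphi_i|\le1/q.$$
The $\varphi_q$ converge uniformly and in $L^1$ to a density $f$ with $\theta(f)>0$. By the Arzelà–Ascoli theorem, $[f]\le L/2$. The second bound and (6.3) give $P_f\{N(d_q)>n_q\}\to1$. The first bound and (6.4) then give
$$\liminf_{q\to\infty}\frac{E_fN(d_q)}{n^*(f,d_q,\alpha(d_q))}\ge(1-\zeta)(1+a/4)^{2\kappa},$$
which exceeds 1 for small $\zeta$. By Theorem 2.1, $n^*$ may be replaced by $N^*$. ∎

## REFERENCES

[1] Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* (66) 6297–6302.

[2] Armstrong, T.B. (2014). A note on minimax testing and confidence intervals in moment inequality models. arXiv:1412.5656.

[3] Armstrong, T.B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* (86) 655–683.

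[4] Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

[5] Berger, R.L. (1982). Multiparameter hypothesis testing and acceptance sampling. *Technometrics* (24) 295–300.

[6] Cai, T.T., Chen, R. and Zhu, Y. (2023). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164.

[7] Carroll, R.J. (1975). On sequential density estimation. Institute of Statistics Mimeo Series #1025, University of North Carolina. Published in *Z. Wahrsch. Verw. Gebiete* (36) 137–151, 1976.

[8] Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* (30) 755–770.

[9] Chernozhukov, V., Lee, S. and Rosen, A.M. (2013). Intersection bounds: estimation and inference. *Econometrica* (81) 667–737.

[10] Chow, Y.S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.* (36) 457–462.

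[11] Degenne, R. and Koolen, W.M. (2019). Pure exploration with multiple correct answers. *Adv. Neural Inform. Process. Syst.* (32).

[12] Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* (22) 238–270.

[13] Dümbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* (29) 124–152.

[14] Efromovich, S. (1995). Sequential nonparametric estimation with assigned risk. *Ann. Statist.* (23) 1376–1392.

[15] Lepski, O.V. (1993). Estimation of the maximum of a nonparametric signal to within a constant. *Theory Probab. Appl.* (38) 152–158.

[16] Low, M.G. (1997). On nonparametric confidence intervals. *Ann. Statist.* (25) 2547–2554.

[17] Wang, Y., Balakrishnan, S. and Singh, A. (2018). Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.

[18] Zhao, R. (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
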